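# The price of planning from k samples of a belief: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract** Hypothesis-based belief-space planning tracks a belief accurately but gives the planner only $k$ samples of it. We determine how much time this can cost when the hidden state is static with $N$ possible values, plans are repeatable, the filter is exact, and the planner is not told the prior. There is a system with Gaussian sensor noise on which every such planner is slower than the optimal policy by a factor $\Omega(\sqrt{N/k})$, even with unlimited memory and computation. We also construct, for every system with finitely many plans, a memoryless planner that matches this bound at fixed accuracy when $2\le k\le N/\log^{12}N$. It sees only $k$ posterior samples and their probabilities rounded to powers of two, and it works for all priors and tasks at once. It does simulate unsampled states. For planners that judge plans by the sampled states alone, the best possible factor in the same range is $\Theta(N/k)$.

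## 1 Introduction

A robot that cannot observe its surroundings directly must choose its motions partly for what they will reveal. Its belief about the world is often far from Gaussian, and an accurate description of that belief can be too large to plan with. Platt, Kaelbling, Lozano-Perez and Tedrake [1] addressed this by using two representations. A Bayes filter maintains the full belief, while the planner receives a hypothesis state and $k-1$ samples and looks for a motion that tells them apart. Their analysis [1, 2] concerns eventual localization, for which they argue that $k=2$ is enough. In simulations with 62,500 histogram bins, they found diminishing returns after a few samples. This leaves open how much slower the scheme can be than planning with the full belief, and how much of the loss a better planner could recover.

Related work treats other regimes. Greedy rules with access to the whole belief come within logarithmic factors of optimal in several identification problems [3, 4]. Particle approximations of POMDPs give near-optimal decisions once the number of particles is large relative to the horizon and a likelihood-ratio bound [5]. The lower bound of [6] concerns the particles needed by the filter itself. Methods that select queries from posterior samples have guarantees in terms of an information gain or splitting index of the instance [7, 8]. We know of no earlier result that determines the worst-case loss of the best planner, for a given $k$, when the filter is exact.

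We determine this loss for a static hidden state with $N$ values and repeatable plans. Call a planner *local* if it judges plans only by the observations they predict at the sampled states. At fixed accuracy, and for $2\le k\le N/\log^{12}N$, the results are as follows.

| Planner | Worst-case slowdown |
|---|---|
| Cost function of [1], optimized exactly | $\Omega(N)$ |
| Best local planner | $\Theta(N/k)$ |
| Best planner | $\Theta(\sqrt{N/k})$ |

The first row is a baseline. It reflects a known weakness of rules that try to confirm the most likely hypothesis [9, 10]. The last row is the main result: the architecture of [1] admits a quadratic improvement over every local planner, and no more. The lower bound comes from a search problem much like the laser-and-gap example of [1]. Most of the work lies in showing that no sensor, prior or task is worse than this example, even by a logarithmic factor.

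Section 2 defines the problem. Section 3 describes the planner and Section 4 analyzes it. Section 5, which can be read directly after Section 2, proves the lower bounds.

## 2 Problem Statement

The hidden state $x\in X=\{1,\dots,N\}$ is drawn from a prior $b_0$ and does not change. There is a finite set $U$ of plans, of any size. Executing $u\in U$ takes one *cycle* and returns an observation with density $p_u^x$, independently of the past given $x$ and $u$. We call the family $(p_u^x)$ a *system*. It is *Gaussian* if $p_u^x=\mathcal N(h(x,u),I)$. This models a robot with a known configuration that scans a fixed scene using a histogram filter, where each plan is a single measurement or a tour from a home position. The exact posterior after $t$ cycles is $b_t$.

A *task* is a finite set of terminal actions with rewards $R(x,a)\in[0,1]$. The value of a belief is
$$V(b)=\max_a\sum_x b(x)R(x,a).$$
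For example, $R$ may indicate that a final motion reaches the goal region. The *localization task* has $V(b)=\max_x b(x)$. Let $V_D^*(b_0)$ be the largest value of $\mathbb E V(b_D)$ over all $D$-cycle policies that know $b_0$ and the task.

Put $\theta_j=2^{-j}$. The states of *level* $j$ under $b$ are
$$S_j=\{x:\ \theta_j/2<b(x)\le\theta_j\}.$$
A **$k$-sample planner** is a fixed randomized map. On each cycle it receives $k$ independent draws from the current belief, each labeled with its level, and returns a plan. It may be designed for the system, but it is not told $b_0$ and has no memory. It is **local** if two plans receive equal probability whenever they have the same density $p_u^x$ at every sampled state $x$.

**Problem 1.** Given a system, $D$ and $\varepsilon$, find a $k$-sample planner and the smallest $t$ such that
$$\mathbb E V(b_t)\ge V_D^*(b_0)-\varepsilon\quad\text{for every prior and every task.}\tag{1}$$

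The *worst-case slowdown* is the supremum of $t/D$ over $D$ and all $N$-state systems, at $\varepsilon=1/4$.

## 3 Algorithm

The planner treats likely and unlikely states differently. Likely states are few, so the samples cover a useful fraction of them. Unlikely states matter only when there are many, and then a search designed without knowledge of the belief finds them at a useful rate. A third kind of plan distinguishes one level from another.

### 3.1 Creating plans

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use the standard facts that $H$ is a metric, $H^2$ is jointly convex, total variation is at most $H$, and
$$H^2(p,q)\le\int\frac{(p-q)^2}{p+q}\le 2H^2(p,q).\tag{2}$$

A *forecast* $c=(c_u)_{u\in U}$ assigns an observation density to each plan. A state $x$ gives the forecast $(p_u^x)$, and a belief $b$ gives the forecast $p_u^b=\sum_xb(x)p_u^x$. Write $d_u(c,c')=H(c_u,c'_u)$.

Set $\delta=\varepsilon/54$, $\kappa=\lfloor k/2\rfloor$ and $J=\lceil\log_2(N/\delta)\rceil$. Only levels $0,\dots,J-1$ are used. Fix a threshold $j^*$ among them. Levels $j\le j^*$ are *heavy* and the others are *light*. Let $\lambda$ be the equal mixture of the uniform distribution on the levels and the distribution proportional to $2^{-|j-j^*|/4}$. Then
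$$\lambda_j\ge\max\left\{\frac1{2J},\ \frac{2^{-|j-j^*|/4}}{24}\right\}.\tag{3}$$
Define
$$n_j=\left\lceil\frac{\delta\lambda_j\min(\kappa,2^j)}{8}\right\rceil,\qquad L_j=\left\lceil\frac{4DN\theta_j}{\delta^2\lambda_j}\right\rceil .$$

We form two batches of $\kappa$ samples. Each level has a routine that reads one batch and either fails or returns a forecast. After a success it can also propose a plan.

**Heavy level $j$.** Let $Y$ be the first $n_j$ distinct level-$j$ states in the batch, and fail if there are fewer. Return the forecast $c$ of the uniform belief on $Y$. To propose a plan, let $Y'$ be the set of level-$j$ states among the first $n_j$ draws of the other batch, and maximize
$$\Phi(u)=\sum_{y\in Y'}d_u^2(y,c).$$
This resembles the objective of [1], with a mixture of states serving as the hypothesis.

**Light level $j$.** This routine simulates a deterministic *reference policy* that depends only on the system. After $s$ observations, let $\ell_s(y)$ be their likelihood under state $y$, and put $w_s(y)=\sqrt{\ell_s(y)}$. Let $c_u^s$ be the density $q$ that minimizes $\sum_yw_s(y)H^2(p_u^y,q)$. Its square root is proportional to $\sum_yw_s(y)\sqrt{p_u^y}$. The reference policy executes the first plan $u_s$, in a fixed ordering, that attains
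$$G_s=\max_u\sum_{y\in X}w_s(y)\,d_u^2(y,c^s).$$

The routine fails unless the first sample $x$ of the batch has level $j$. Otherwise it draws $s$ uniformly from $\{0,\dots,L_j-1\}$ and simulates $s$ cycles of the reference policy with $x$ as the true state. It returns $c^s$ and proposes $u_s$. None of the simulated cycles is executed.

### 3.2 Re-planning

**Algorithm 1.** On each cycle, toss a fair coin.

1. On heads, draw $j\sim\lambda$, run its routine on the first batch, and execute its proposal.
2. On tails, draw $i,j\sim\lambda$ independently and run their routines on the first and second batches. Execute a plan that maximizes $d_u(c,c')$ for the two forecasts returned.

If a routine fails, execute a uniformly random plan. Ties outside the reference policy are broken uniformly. When $j^*=J-1$ there are no light levels, and the planner is local.

### 3.3 Illustration

Suppose a gap lies in one of $m$ equally likely cells out of $N$, and a plan can probe any $m$ cells. The optimal policy needs one cycle. For $k\le m$, probing the sampled cells finds the gap with probability about $k/m$, while probing random cells finds it with probability $m/N$. The larger of these rates is smallest at $m=\sqrt{Nk}$. This suggests the threshold $\theta_{j^*}\approx1/\sqrt{Nk}$.

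## 4 Analysis

Define the gain of plan $u$ at level $j$ by
$$e_j(b,u)=\sum_{x\in S_j}b(x)\,d_u^2(x,b).$$
We first show that the total gain at any level is bounded by a constant. At a typical cycle, therefore, the planner expects to gain little. We then show that at such a cycle even the optimal policy could learn little in $D$ cycles. Spending a bounded information budget in this way is familiar from [11]. A separate budget for each level avoids the factor $\log N$ that entropy would cost.

The first two lemmas use $F(\alpha,\beta)=\alpha\beta/(\alpha+\beta)$ and the following identity for densities $p,q$, proved in the appendix:
$$F(\alpha,\beta)-\int F(\alpha p,\beta q)=F(\alpha,\beta)^2\int\frac{(p-q)^2}{\alpha p+\beta q}.\tag{4}$$

**Lemma 1.** *If a policy executes $u_s$ at belief $b_s$, then $\sum_{s\ge0}\mathbb E\,e_j(b_s,u_s)\le8$ for every $j$.*

*Proof.* Let $\Psi(b)=\sum_xF(b(x),\theta_j)$, which lies in $[0,1]$. By Bayes' rule and the homogeneity of $F$, the term for $x$ has expectation $\int F(b(x)p_u^x,\theta_jp_u^b)$ after executing $u$. By (4), no term increases in expectation. For $x\in S_j$ we have $F(b(x),\theta_j)\ge b(x)/2$ and
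$$b(x)p_u^x+\theta_jp_u^b\le2b(x)(p_u^x+p_u^b).$$
By (2) and (4), this term decreases in expectation by at least $b(x)d_u^2(x,b)/8$. Sum over states and cycles. ∎

The next lemma is a variant of Jayram's approximate chain rule for Hellinger distance [12].

**Lemma 2.** *Let $P^x$ be the law of the observations of a deterministic $L$-cycle policy when the state is $x$. For a belief $\sigma$ and any forecast $c$, put $f(u)=\sum_x\sigma(x)d_u^2(x,c)$. Then*
$$\sum_{x,y}\sigma(x)\sigma(y)H^2(P^x,P^y)\le32\sum_{s<L}\mathbb E^\sigma f(u_s),$$
*where $\mathbb E^\sigma$ refers to running the policy on a state drawn from $\sigma$.*

*Proof.* Let $\ell_s$ denote the likelihoods under this policy. Put $I_s=\int F(\ell_s(x),\ell_s(y))$, integrating over the first $s$ observations. By (2) and (4) with $\alpha=\beta=1$,
$$I_0-I_L\ge H^2(P^x,P^y)/4.$$
Now apply (4) with $\alpha=\ell_s(x)$ and $\beta=\ell_s(y)$. Since $F(\alpha,\beta)\le\min(\alpha,\beta)$,
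$$\begin{aligned}
I_s-I_{s+1}&\le2\int\min\{\ell_s(x),\ell_s(y)\}\,d_{u_s}^2(x,y)\\
&\le4\int\left[\ell_s(y)\,d_{u_s}^2(x,c)+\ell_s(x)\,d_{u_s}^2(y,c)\right].
\end{aligned}$$
The average of the last expression over independent $x,y\sim\sigma$ is $8\,\mathbb E^\sigma f(u_s)$. Sum over $s$. ∎

For the next two lemmas, fix a belief $b$. Call level $j<J$ *active* if $b(S_j)\ge\delta\lambda_j$. With each forecast $c$ returned for level $j$ we will associate a set $A_j\subseteq S_j$, used only in the analysis, and an error
$$r_j=\max_u\sum_{y\in A_j}b(y)\,d_u^2(y,c).$$
The maximum is over all plans, so a small $r_j$ remains meaningful when a plan is chosen after seeing $c$.

**Lemma 3.** *The routine for an active heavy level succeeds with probability at least $\delta\lambda_j$. Take $A_j=S_j$. Conditional on success, its proposal $u$ satisfies*
$$\mathbb E\,r_j\le\frac{16}{n_j\theta_j}\,\mathbb E\,e_j(b,u).$$

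*Proof.* Write $n=n_j$ and $\eta=\delta\lambda_j$, and note that $n\le\min(\kappa,2^j)$. If $n=1$, the first draw gives success with probability at least $\eta$.

If $n\ge2$, then $n-1<\eta\min(\kappa,2^j)/8$. Until $n$ distinct states are found, each draw gives a new one with probability at least $\eta-(n-1)\theta_j\ge\eta/2$. The expected number of draws needed is at most $2n/\eta\le4(n-1)/\eta<\kappa/2$. Markov's inequality gives success probability at least $1/2\ge\eta$.

Now fix $Y$. For every plan $u$, the triangle inequality and convexity give
$$\begin{aligned}
\Phi(u)&\le2\sum_{y\in Y'}d_u^2(y,b)+2n\,d_u^2(c,b)\\
&\le2\sum_{y\in Y'}d_u^2(y,b)+2\sum_{y\in Y}d_u^2(y,b)\le\frac{8e_j(b,u)}{\theta_j}.
\end{aligned}$$
Each $y\in S_j$ belongs to $Y'$ with probability $1-(1-b(y))^n\ge nb(y)/2$, because $nb(y)\le1$. The plan attaining $r_j$ does not depend on $Y'$. Evaluating $\Phi$ at that plan shows that $\mathbb E\max_u\Phi(u)\ge nr_j/2$. Combine the two bounds and average over $Y$. ∎

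**Lemma 4.** *The routine for an active light level succeeds with probability at least $\delta\lambda_j$. Take $A_j=\{y\in S_j:w_s(y)\ge w_s(x)/2\}$, where $x$ is the simulated true state. Conditional on success, its proposal $u$ satisfies*
$$\mathbb E\,r_j\le\frac{\delta^2\lambda_j}{D},\qquad\mathbb E\,b(S_j\setminus A_j)\le128L_j\,\mathbb E\,e_j(b,u).$$

*Proof.* The success probability is $b(S_j)$. Given success, $x$ has law $\sigma=b(\cdot\mid S_j)$.

Fix $x$ and let $Z_s=\sum_{y\in X}w_s(y)/w_s(x)$, so that $Z_0=N$. One simulated cycle multiplies the term for $y$, in conditional expectation, by
$$\int\sqrt{p_{u_s}^xp_{u_s}^y}=1-\tfrac12d_{u_s}^2(x,y).$$
By the minimizing property of $c^s$, the expected decrease of $Z_s$ is at least $G_s/(2w_s(x))$. Hence
$$\sum_{s<L_j}\mathbb E\,[G_s/w_s(x)]\le2N.$$
The definition of $A_j$ gives $r_j\le2\theta_jG_s/w_s(x)$. Averaging over $s$ yields $\mathbb E\,r_j\le4N\theta_j/L_j\le\delta^2\lambda_j/D$.

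For the second bound, let $P_s^x$ be the law of the first $s$ simulated observations. If $w_s(y)<w_s(x)/2$, then $\ell_s(x)\le4(w_s(x)-w_s(y))^2$. This event therefore has $P_s^x$-probability at most $4H^2(P_s^x,P_s^y)$. Apply Lemma 2 to the first $s$ cycles with $c=b$, for which $b(S_j)f(u)=e_j(b,u)$. We obtain
$$\mathbb E\,b(S_j\setminus A_j)\le128\sum_{s'<L_j}\mathbb E^\sigma e_j(b,u_{s'})=128L_j\,\mathbb E\,e_j(b,u).\qquad∎$$

We can now state the upper bound.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every system of Section 2, every $2\le k\le N$, every $D\ge1$ and every $0<\varepsilon\le1/2$. With $j^*=\lfloor\log_2\sqrt{Nk}\rfloor$, Algorithm 1 satisfies (1) whenever*
$$t\ge\frac{CD}{\varepsilon^4}\left(\sqrt{\frac Nk}+\log^6\frac N\varepsilon\right).$$
*With $j^*=J-1$ it is local, and the same statement holds with $N/(\varepsilon k)$ in place of $\sqrt{N/k}$.*

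*Proof.* Both claims follow once (1) is proved for
$$t\ge C'D\delta^{-4}\left(2^{j^*}/k+N2^{-j^*}+J^6\right),\tag{5}$$
where $C'$ is a sufficiently large absolute constant.

*Step 1: the gains at a random cycle are small.* Draw $\tau$ uniformly from $\{0,\dots,t-1\}$ and put $b=b_\tau$. Let $\bar e_j(b)$ be the expectation of $e_j(b,u)$ over the output of Algorithm 1 at $b$. Lemma 1 gives $\mathbb E\,\bar e_j(b)\le8/t$.

Given $b$, run the routine of every active level independently, conditioned on success, to obtain $c_j$, $A_j$ and $r_j$. For distinct active levels $i,j$, let $u_{ij}$ be a uniformly chosen maximizer of $d_u(c_i,c_j)$, and put
$$E_{ij}=e_i(b,u_{ij})+e_j(b,u_{ij}).$$
All sums of these random quantities run over active levels.

The algorithm executes the proposal of active level $j$ with probability at least $\delta\lambda_j^2/2$. Gains are nonnegative, so the expected level-$j$ gain of this proposal is at most $2\bar e_j(b)/(\delta\lambda_j^2)$. Likewise, the algorithm selects the pair $(i,j)$ and both routines succeed with probability at least $\delta^2\lambda_i^2\lambda_j^2/2$. Its output then has the law of $u_{ij}$, because the batches are independent.

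Lemmas 3 and 4 now give
$$\begin{aligned}
\mathbb E\sum_{j\le j^*}r_j&\le\frac{2048}{t\delta^2}\sum_{j\le j^*}\frac{1+2^j/\kappa}{\lambda_j^3}=O\!\left(\frac{2^{j^*}/k+J^4}{t\delta^2}\right),\\
\mathbb E\sum_{i\ne j}E_{ij}&\le\frac{32}{t\delta^2}\Big(\sum_j\lambda_j^{-2}\Big)^2=O\!\left(\frac{J^6}{t\delta^2}\right),\\
\mathbb E\sum_{j>j^*}b(S_j\setminus A_j)&\le\frac{2048}{t\delta}\sum_{j>j^*}\frac{L_j}{\lambda_j^2}=O\!\left(\frac{D(N2^{-j^*}+J^3)}{t\delta^3}\right).
\end{aligned}$$
Here the second bound in (3) reduces the terms containing $2^{\pm j}$ to geometric series with ratio $2^{-1/4}$. The first bound in (3) handles the remaining terms.

By (5), the first two lines are each at most $\delta^2/D$ and the third is at most $\delta$. Lemma 4 also gives $\mathbb E\sum_{j>j^*}r_j\le\delta^2/D$.

*Step 2: no plan separates the bulk of the belief.* Let $A=\bigcup_jA_j$. The inactive levels have total mass at most $\delta$, and so do the levels $j\ge J$. Thus $\mathbb E[1-b(A)]\le3\delta$. Put $\mu_j=b(A_j)$ and
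$$\Lambda=\max_u\sum_{x,y\in A}b(x)b(y)\,d_u^2(x,y).$$
For $x\in A_i$ and $y\in A_j$, apply the triangle inequality along $x,c_i,c_j,y$. This gives
$$\Lambda\le6\sum_jr_j+3\sum_{i\ne j}\mu_i\mu_j\,d_{u_{ij}}^2(c_i,c_j).$$
Summing the inequality $d_u^2(c_i,b)\le2d_u^2(c_i,x)+2d_u^2(x,b)$ over $x\in A_i$ with weights $b(x)$ gives $\mu_id_u^2(c_i,b)\le2r_i+2e_i(b,u)$. Therefore
$$\mu_i\mu_j\,d_{u_{ij}}^2(c_i,c_j)\le4\mu_jr_i+4\mu_ir_j+4E_{ij}.$$
It follows that $\Lambda\le30\sum_jr_j+12\sum_{i\ne j}E_{ij}$, and so $\mathbb E\Lambda\le72\delta^2/D$.

*Step 3: comparison with the optimum.* Take a deterministic optimal $D$-cycle policy for $b_0$ and the task. Let $P^x$ be its observation law and $\rho(x)$ its expected reward in state $x$. Since $\mathbb E\,b=b_0$,
$$\mathbb E\sum_xb(x)\rho(x)=V_D^*(b_0).$$
If the state is $x\sim b$ but the policy is given observations generated by an independent $y\sim b$, its expected reward is at most $V(b)$. Consequently
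$$\begin{aligned}
\sum_xb(x)\rho(x)&\le V(b)+\sum_{x,y}b(x)b(y)\,\mathrm{TV}(P^x,P^y)\\
&\le V(b)+2(1-b(A))+\Big(\sum_{x,y\in A}b(x)b(y)H^2(P^x,P^y)\Big)^{1/2}.
\end{aligned}$$
The last sum is at most $32D\Lambda$. This is trivial if $A$ is empty. Otherwise it follows from Lemma 2 with $\sigma=c=b(\cdot\mid A)$, since convexity gives $b(A)^2f(u)\le\Lambda$. Taking expectations and using Jensen's inequality,
$$V_D^*(b_0)\le\mathbb EV(b_\tau)+6\delta+\sqrt{32\cdot72}\,\delta=\mathbb EV(b_\tau)+\varepsilon.$$
Finally, $V$ is convex and the beliefs form a martingale, so $\mathbb EV(b_\tau)\le\mathbb EV(b_t)$. ∎

## 5 Lower Bounds

Throughout this section the task is localization. In a Gaussian system, say that $u$ *probes* $x$ if $h(x,u)\ne0$. The *null run* of a planner is the run in which every observation is replaced by its noise term. The filter processes these observations as usual.

**Lemma 5.** *Let the prior be uniform on $S$, and let $W$ be the set of states probed during $t$ cycles of the null run. Then*
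$$\mathbb EV(b_t)\le\frac{1+\mathbb E|S\cap W|}{|S|}.$$

*Proof.* The left side is the probability that the most likely state under $b_t$ is the true state. Use the same noise and random choices in the real and null runs. They coincide unless the true state lies in $W$. The null run is independent of the true state, so this has probability $\mathbb E|S\cap W|/|S|$. For the same reason, the final guess of the null run is correct with probability at most $1/|S|$. ∎

### 5.1 Arbitrary planners

We allow more than Section 2 does. A *symmetric sampler* is a randomized rule from beliefs to $k$-tuples of states that commutes with permutations of the states. Independent sampling is symmetric. So is the rule of [1], which takes the most likely state and samples above a probability threshold, provided ties are broken uniformly.

**Theorem 2.** *For all $1\le k\le N$ there are a Gaussian system and a finite family of priors, each with $V_1^*\ge0.999$, such that the following holds. Suppose a planner knows the system and the family, sees all observations, and has unlimited memory. Suppose its only other input on each cycle is one of the following, fixed in advance:*

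1. *$k$ states from a symmetric sampler, with their exact probabilities; or*
2. *$k$ bits computed in any way from the prior and the history.*

*Then for every $t$, on average over the family,*
$$\mathbb EV(b_t)\le(6t+1)\sqrt{k/N}.$$

*Proof.* Let $m=\lceil\sqrt{Nk}\rceil$. The state is the position of a gap in a wall of $N$ cells. A plan aims a beam at each of $m$ cells. A beam returns $M$ plus unit Gaussian noise at the gap, and noise alone elsewhere. The family consists of the uniform priors on sets $S$ of size $m$. For large $M$, probing $S$ gives $V_1^*\ge0.999$.

If $t(m+k)>N/2$, the claimed bound exceeds one, since $m+k\le3\sqrt{Nk}$. Assume otherwise and draw $S$ uniformly. It suffices to prove
$$\mathbb E|S\cap W|\le t\left(k+2m^2/N\right).\tag{6}$$
Indeed, $\sqrt{Nk}\le m\le2\sqrt{Nk}$, so Lemma 5 then gives the bound $(5t+1)\sqrt{k/N}$.

In case 1, consider the null run just before a plan is executed. Let $K$ contain all cells sampled or probed so far. Condition on the planner's random choices, everything it has received, and $S\cap K$. Every belief so far is proportional to the indicator of $S$ times a function that is constant outside $K$. A permutation fixing $K$ pointwise therefore maps these beliefs to the ones that would have arisen from the permuted set. By symmetry of the sampler, the history is equally likely under both sets.

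Hence $S\setminus K$ is conditionally uniform among the subsets of $X\setminus K$ of its size. Since $|K|\le N/2$, each cell outside $K$ lies in $S$ with probability at most $2m/N$. The plan thus adds at most $2m^2/N$ members of $S$ to $K$ in expectation. The samples add at most $k$ per cycle. This proves (6).

In case 2, fix the noise and the planner's random choices. The messages then determine $W$. So $W$ belongs to a list of at most $2^{kt}$ sets, each of size at most $tm$, and the list does not depend on $S$. The expectation of a continuous convex function of a sum is no larger without replacement than with replacement [13, Theorem 4]. Each listed set $W'$ therefore satisfies
$$\mathbb E\,e^{|S\cap W'|}\le\big(1+(e-1)tm/N\big)^m\le e^{2tm^2/N}.$$
Jensen's inequality gives
$$\mathbb E|S\cap W|\le\ln\sum_{W'}\mathbb E\,e^{|S\cap W'|}\le kt\ln2+2tm^2/N,$$
which proves (6) again. ∎

The $m$ beams may be fired simultaneously, in which case the bound applies even to a planner that re-plans after every time step.

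The factor $D$ in Theorem 1 is also necessary. Modify the sensor so that each scan independently arrives with probability $\gamma=\min(1,5/D)$ and is otherwise reported missing. Then $V_D^*\ge0.999(1-e^{-5})>0.99$. A missing scan leaves the belief unchanged. For a memoryless $k$-sample planner, $t$ cycles of the new system thus amount to a binomial number of cycles of the old one, with mean $\gamma t$. Its average value is at most $(30t/D+1)\sqrt{k/N}$. When $N\ge16k$, reaching value $1/2$ requires $t=\Omega(D\sqrt{N/k})$.

### 5.2 Plans with few parameters

The plans in Theorem 2 have $\lceil\sqrt{Nk}\rceil$ parameters. For constant $k$, a constant number of parameters already forces a slowdown of order $\sqrt N$.

**Proposition 1.** *Let $N=q^2$, where $q\ge3k+2$ is prime. There is a Gaussian system with scalar observations, whose plans have $3k+2$ parameters in $\mathbb F_q$, and a family of priors with $V_1^*\ge0.99$. On average over this family, every $k$-sample planner has*
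$$\mathbb EV(b_t)\le\frac{(5k+1)t+2}{\sqrt N}.$$

*Proof.* States are points $(\xi,\zeta)\in\mathbb F_q^2$, and plans are polynomials of degree at most $3k+1$. Plan $u$ has mean observation $M(\xi+1)$ if $\zeta=u(\xi)$ and zero otherwise, with $\xi$ read as an integer in $[0,q-1]$. The prior is uniform on the graph $S$ of a uniformly random plan $g$. For large $M$, executing $g$ gives $V_1^*\ge0.99$.

We may assume $t\le q$. A sample has level at least $q$ with probability at most $q2^{-q}\le2/q$. Cycles containing such a sample therefore contribute at most $2kt$ to $\mathbb E|S\cap W|$.

On all other cycles there are at most $q^{3k}$ possible inputs. Once the planner's random choices are fixed, its outputs on these cycles lie in a list of at most $q^{3k+1}$ polynomials that does not depend on $g$. The list contains $g$ with probability at most $1/q$, which contributes at most one to $\mathbb E|S\cap W|$. Every other polynomial meets $S$ in at most $3k+1$ points. Apply Lemma 5. ∎

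### 5.3 Local planners

On a discrete state space with unit noise, the information cost of [1, Equation 5] is
$$\frac1k\sum_i\exp\left(-\tfrac12\|h(x^i,u)-h(x^1,u)\|^2\right),\tag{7}$$
where $x^1$ is the hypothesis. We give all plans equal control cost and assume, as [1] does, that some sample differs from $x^1$.

**Proposition 2.** *Let $2\le k<N$. Each statement below holds for some Gaussian system with scalar observations, the uniform prior, and $V_1^*\ge0.99$.*

1. *Every local $k$-sample planner has $\mathbb EV(b_t)\le((k+1)t+1)/N$.*
2. *Every planner that minimizes (7) has $\mathbb EV(b_t)\le(t+1)/N$.*

*Proof.* Both systems contain a plan $u_0$ with $h(x,u_0)=Mx$, which gives $V_1^*\ge0.99$ for large $M$.

For the first system, add $N$ plans with mean $Mx\,\mathbf 1[x\in K]$ for each set $K$ of size $k$. At least $N$ of these plans agree with $u_0$ on the samples, so a local planner chooses $u_0$ with probability at most $1/N$. It thus probes at most $k+1$ states per cycle in expectation.

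For the second system, add instead a plan with mean $MN\,\mathbf 1[x=y]$ for each state $y$. The plan for $y=x^1$ separates the hypothesis from every other state by more than $u_0$ does. Hence $u_0$ is never chosen, and each cycle probes one state.

In both cases Lemma 5 completes the proof. ∎

Theorem 1, Theorem 2 and Proposition 2 together give the result announced in Section 1.

**Corollary 1.** *For $2\le k\le N/\log^{12}N$, the worst-case slowdown is $\Theta(\sqrt{N/k})$ for $k$-sample planners and $\Theta(N/k)$ for local $k$-sample planners.*

## 6 Discussion

In the setting of Section 2, two samples are enough to approach the value of any finite policy, but a constant worst-case slowdown requires $\Omega(N)$ samples. For a histogram, $N$ grows exponentially with the dimension of the state. The good performance with few samples reported in [1] therefore reflects the structure of those problems and cannot be guaranteed by any cost function. Changing the representation helps little. By the second case of Theorem 2, any summary of $O(k\log N)$ bits per cycle still has worst-case slowdown $\Omega(\sqrt{N/(k\log N)})$.

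The upper bound measures executed cycles and the information passed to the planner. It does not promise fast computation: Algorithm 1 optimizes exactly over plans, and its light-level routine evaluates the model at all $N$ states. Proposition 2 shows that some use of unsampled states is unavoidable. We have not optimized the dependence on $\varepsilon$ or the additive logarithmic term. The upper bound also does not cover actions that change the hidden state, such as the box pushing in [1].

## Appendix

**Lemma 6.** *Identity (4) holds for all $\alpha,\beta>0$ and all densities $p,q$, with $0/0$ read as $0$.*

*Proof.* Expanding the product gives
$$(\beta p+\alpha q)(\alpha p+\beta q)-(\alpha+\beta)^2pq=\alpha\beta(p-q)^2.$$
Where $p+q>0$, multiply by $\alpha\beta/[(\alpha+\beta)^2(\alpha p+\beta q)]$ to obtain
$$\frac{\alpha\beta(\beta p+\alpha q)}{(\alpha+\beta)^2}-F(\alpha p,\beta q)=F(\alpha,\beta)^2\,\frac{(p-q)^2}{\alpha p+\beta q}.$$
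The first term integrates to $F(\alpha,\beta)$. ∎

When $\alpha\beta=0$, the left side of (4) is zero, so such terms contribute nothing in Lemmas 1 and 2.
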